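# Exact Recovery Thresholds for Tensor Nuclear Norm Fusion in Hyperspectral Super-resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperspectral image (HSI) can be fused with a multispectral image (MSI) by expanding the target in a spectral dictionary and minimizing the tensor nuclear norm (TNN) of the coefficients. This convex program is the fusion step of the RAF model of Yang, Bai and Lu. We ask when it returns the true image, for a separable blur with downsampling ratio $d$.

(a) For random tensors of low tubal rank, the answer depends on one number $\nu$, computed from the spectral response and the dictionary. Recovery is exact if $\nu>\sqrt{1-1/d}$ and fails if $\nu<\sqrt{1-1/d}$. Below the threshold, the program asymptotically applies an explicit smoothing filter to the weak Fourier slices.

(b) For one spectrally flat panchromatic band, an arbitrary tensor solves the program if and only if two explicit intervals of Hermitian matrices intersect. For $N\times N$ images and $L$ dictionary atoms, this places the critical tubal rank at $(1+O(d^{-1/2}))N/(8(L-1)d^2)$.

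## 1 Introduction

An HSI resolves the spectrum of a scene finely and its geometry coarsely. An MSI does the reverse. Fusion seeks an image that is fine in both respects. Because the two observations leave many degrees of freedom, a prior is needed to select the output.

Low tubal rank is a common prior. Yang, Bai and Lu [1] write the target as $\mathcal L\times_3D$, where $D$ is a spectral dictionary. Their RAF model minimizes $\|\mathcal L\|_{\rm TNN}$ under the two observation constraints, while also estimating the registration. They study convergence, and give an error bound for a nonconvex refinement under a restricted eigenvalue condition.

This leaves a basic question. *If the registration and the dictionary are correct and the data are noiseless, when is the minimizer the true image?*

Restricted eigenvalue arguments cannot settle it. When the dictionary has more atoms than the MSI has bands, some tensors of tubal rank one are invisible to both sensors. We therefore work directly with the optimality conditions. Our contributions are the following.

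- We find a sharp threshold on the spectral response, valid for any number of MSI bands and any separable blur. We also identify the distortion produced below it.
- For a flat panchromatic band, we give a necessary and sufficient condition for optimality. It requires no randomness, incoherence or rank bound.
- We derive the critical tubal rank in that setting, including its leading constant for large $d$. It is smaller, by a factor of order $d$, than ranks at which the data still determine the image.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related work

### 2.1 Recoverability of HSI-MSI fusion

Recovery guarantees are known for coupled CP [2], Tucker [3] and block-term [4] factorizations, and for an unmixing approach to unregistered pairs [5]. These concern factorization models, and say nothing about the minimizer of a convex penalty. Penalties based on the t-SVD are used for subspace coefficients in [1, 6]. Ding and Fu [4] list t-SVD methods among those without a formal recoverability analysis. We know of no earlier exact recovery threshold for TNN fusion.

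### 2.2 Nuclear norm minimization

Exact TNN recovery has been proved for random sampling [7] and Gaussian measurements [8]. Sharp results on convex demixing [9] use randomly rotated components. The fusion operator, in contrast, is deterministic and highly structured. Deterministic matrix completion is studied in [10], and completion of a missing block in [11]. General tests for uniqueness of a nuclear norm minimizer appear in [12, 13], but they do not evaluate a threshold for a given imaging operator.

We use the dual certificate method [14], Parrott's completion theorem [15], and a linear fractional transformation of the kind studied by Redheffer [16]. The number $\nu$ is a form of the order-one null space constant of sparse recovery [17].

## 3 Problem formulation

### 3.1 Preliminary

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, $A^+$ for the pseudoinverse, and $\langle A,B\rangle=\operatorname{tr}A^*B$. The Loewner order is $\preceq$. For an orthogonal projector $P$, let $P^\perp=I-P$.

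A tensor $\mathcal L\in\mathbb R^{M\times N\times L}$, with $L\ge2$, has Fourier slices and TNN

$$
\widehat{\mathcal L}_l=\sum_{k=0}^{L-1}e^{-2\pi ikl/L}\mathcal L(:,:,k),\qquad
\|\mathcal L\|_{\rm TNN}=\frac1L\sum_{l=0}^{L-1}\|\widehat{\mathcal L}_l\|_* .
$$

Slice indices are taken modulo $L$. The tubal rank is the largest rank of a Fourier slice.

If $X=U\Sigma V^*$ is a compact SVD, then (see [14])

$$
\partial\|X\|_*=\{UV^*+T:\ U^*T=0,\ TV=0,\ \|T\|\le1\}.\tag{1}
$$

**Lemma 3.1 (Parrott [15]).** *For a matrix $\Lambda$ and orthogonal projectors $P,Q$,*

$$
\min_T\|\Lambda+PTQ\|=\max\{\|P^\perp\Lambda\|,\|\Lambda Q^\perp\|\}.
$$

### 3.2 The fusion program

Let $D\in\mathbb R^{H\times L}$ have orthonormal columns, and let $R\in\mathbb R^{h\times H}$ be the spectral response. As in [2, 3, 4], the spatial degradation $\mathcal H_{spa}$ is separable: it sends each band $X$ to $P_1XP_2^\top$. This includes isotropic Gaussian blur and box blur followed by downsampling. Let $P,Q$ be the orthogonal projectors onto the row spaces of $P_1,P_2$.

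The true coefficients $\mathcal L^\star$ generate $\mathcal Y=\mathcal H_{spa}(\mathcal L^\star\times_3D)$ and $\mathcal Z=\mathcal L^\star\times_3RD$. We study

$$
\min_{\mathcal L}\|\mathcal L\|_{\rm TNN}\quad\text{s.t.}\quad
\mathcal H_{spa}(\mathcal L\times_3D)=\mathcal Y,\qquad \mathcal L\times_3RD=\mathcal Z.\tag{2}
$$

This is the RAF model with its geometric and spectral corrections fixed at their true values. The additive correction in [1] must be restricted in some way, since a free one cancels the MSI constraint and amounts to taking $R=0$.

**Definition 3.1.** The tensor $\mathcal L^\star$ is *optimal* if it solves (2). It is *exactly recovered* if it is the strongly unique solution: for some $c>0$, every feasible $\mathcal L$ satisfies

$$
\|\mathcal L\|_{\rm TNN}\ge\|\mathcal L^\star\|_{\rm TNN}+c\|\mathcal L-\mathcal L^\star\|_F.
$$

Let $X_l=U_l\Sigma_lV_l^*$ be compact SVDs of the Fourier slices of $\mathcal L^\star$, and put

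$$
U=[U_0,\dots,U_{L-1}],\qquad V=[V_0,\dots,V_{L-1}],\qquad
c_l=\frac1L\sum_ke^{2\pi ikl/L}(RD)(:,k)\in\mathbb C^h.
$$

Allowing complex tensors does not change the optimal value of (2). Indeed, taking the real part preserves feasibility and does not increase the TNN. We may therefore minimize $\sum_l\|X_l+\Delta_l\|_*$ over

$$
\mathbb K=\Big\{(\Delta_l):\ P\Delta_lQ=0\text{ for all }l,\quad\sum_lc_l\otimes\Delta_l=0\Big\}.
$$

Its orthogonal complement $\mathbb K^\perp$ consists of the tuples

$$
\Lambda_l=\sum_{i=1}^h\overline{c_l(i)}\,M_i+PT_lQ,\tag{3}
$$

where the matrices $M_i$ and $T_l$ are arbitrary.

**Definition 3.2.** The *spectral margin* is $\nu=\min_l\nu_l$, where

$$
\nu_l=\min\Big\{\sum_{j\ne l}|x_j|:\ c_l=\sum_{j\ne l}x_jc_j,\ x_j\in\mathbb C\Big\}
$$

and $\min\emptyset=\infty$. We put $\bar\nu=\min\{\nu,1\}$.

Thus $\nu_l$ is the cost of imitating the MSI signature of slice $l$ with the other slices. For a single nonzero band, $\nu=\min_l|c_l|/\max_l|c_l|$.

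### 3.3 Assumptions for the probabilistic results

**Assumption 3.1.** We have $M=N$ and $\operatorname{rank}P=\operatorname{rank}Q=N/d$, where $d\ge2$. The matrices $U_l,V_l$ are uniformly distributed $N\times r$ frames with orthonormal columns. They are real when $l=-l$ and complex otherwise. They are independent apart from the relations $U_{-l}=\overline{U_l}$ and $V_{-l}=\overline{V_l}$. The positive diagonal matrices $\Sigma_l=\Sigma_{-l}$ are arbitrary.

This covers the t-product of two independent Gaussian tensors, the usual random model of low tubal rank. Under this assumption we write

$$
\theta=\sqrt{1-1/d}.
$$

## 4 Recovery thresholds

The first step removes the HSI multipliers $T_l$ from the optimality conditions.

**Lemma 4.1.** *The tensor $\mathcal L^\star$ is optimal if and only if some $(\Lambda_l)\in\mathbb K^\perp$ satisfies*

$$
P^\perp\Lambda_lV_l=P^\perp U_l,\qquad Q^\perp\Lambda_l^*U_l=Q^\perp V_l\qquad\text{for all }l,\tag{4}
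$$

*and $\gamma:=\max_l\max\{\|P^\perp\Lambda_l\|,\|\Lambda_lQ^\perp\|\}\le1$.*

*If moreover $\gamma<1$, every $c_l$ is nonzero, and $PU,QV$ have full column rank, then $\mathcal L^\star$ is exactly recovered.*

The proof is in Appendix A.

### 4.1 The spectral threshold

**Theorem 4.1.** *(a) If $\mathcal L^\star$ is optimal, then for every $l$,*

$$
\nu_l\ge\max\{\|P^\perp U_l\|,\|Q^\perp V_l\|\}.
$$

*(b) Suppose that $\nu>0$ and that $U^*PU,\,V^*QV\succeq\sigma^2I$ with $\sigma>0$. Put*

$$
\vartheta=\max\{\|P^\perp U\|,\|Q^\perp V\|\},\qquad
\mu=\max\{\|U^*U-I\|,\|V^*V-I\|\}.
$$

*Then $\mathcal L^\star$ is exactly recovered whenever*

$$
\vartheta\Big(\sqrt{1+\mu}+\frac{\sqrt L\,\mu}{\bar\nu\sigma}\Big)<\bar\nu.\tag{5}
$$

For random tensors of low tubal rank, the two conditions meet.

**Theorem 4.2.** *Let Assumption 3.1 hold and put $\delta=|\bar\nu-\theta|$. There is an absolute constant $c>0$ such that the following hold with probability at least $1-12\exp(-c\delta^2N/(Ld))$.*

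*(a) If $\nu>\theta$ and $r\le c\delta^2N/(L^2d)$, then $\mathcal L^\star$ is exactly recovered.*

*(b) If $\nu<\theta$, then $\mathcal L^\star$ is not optimal. This holds for any $r\ge1$.*

Some separation between the slices is necessary. If they share their row and column spaces, recovery fails however large a finite margin is.

**Proposition 4.1.** *Suppose $\operatorname{rank}(RD)<L$. Let $\mathcal L^\star=\mathcal S\times_1A\times_2B$, where $A,B$ are fixed real matrices with $r\ge2$ orthonormal columns, $P^\perp A\ne0$, and $\mathcal S\in\mathbb R^{r\times r\times L}$ is standard Gaussian. Then $\mathcal L^\star$ is almost surely not optimal.*

These three results are proved in Appendix B.

**Remark 4.1.** If every $c_l$ is nonzero, the obstruction in Theorem 4.2(b) can be removed by minimizing $\sum_l\|c_l\|\,\|\widehat{\mathcal L}_l\|_*$ instead. Rescaling the slices turns this into (2) with unit vectors $c_l$. The triangle inequality then gives $\nu\ge1>\theta$.

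### 4.2 The minimizer below the threshold

For $\nu_l<\theta$, let $s_l\in[0,1)$ be the unique solution of

$$
\frac{2\sqrt{1+(d-1)s}}{2+(d-1)(s+s^2)}=\sqrt{1-\nu_l^2}.\tag{6}
$$

**Theorem 4.3.** *Let Assumption 3.1 hold, and let $\sqrt{Lr/N}\le\varepsilon\le1/(12\sqrt d)$. With probability at least $1-12e^{-\varepsilon^2N/2}$, every solution $\mathcal L$ of (2) and every $l$ with $\nu_l<\theta$ satisfy*

$$
\big\|\widehat{\mathcal L}_l-(P+s_lP^\perp)X_l(Q+s_lQ^\perp)\big\|_*\le C_d\sqrt\varepsilon\,\sum_k\|X_k\|_*,
$$

*where $C_d$ depends only on $d$.*

In each spatial direction, the detail unseen by the HSI is therefore multiplied by $s_l$. This factor does not depend on the singular values. The proof is in Appendix C.

### 4.3 An exact criterion for one band

Call the response *flat panchromatic* if $h=1$ and all $|c_l|$ are equal and nonzero. Any nonzero one-band response becomes flat after rotating the dictionary so that $RD=(g,0,\dots,0)$. The weights of Remark 4.1 achieve the same without changing $D$.

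In this subsection we absorb the phases into the slices, so $U_l$ stands for $(c_l/|c_l|)U_l$. This substitution preserves Assumption 3.1.

**Theorem 4.4.** *Let the response be flat panchromatic, and let $\mathcal L^\star,P,Q$ be arbitrary. Then $\mathcal L^\star$ is optimal if and only if some Hermitian matrix $G$ satisfies*

$$
U^*P^\perp U\preceq G\preceq U^*U,\qquad V^*Q^\perp V\preceq G\preceq V^*V.\tag{7}
$$

*If all four inequalities can be made strict, then $\mathcal L^\star$ is exactly recovered.*

So the correlations among the left singular vectors of the slices must match those among the right singular vectors. The tolerance is supplied by the parts $U^*PU$ and $V^*QV$ that the HSI sees. Random fluctuations exceed this tolerance at the following rank.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Let the response be flat panchromatic, and let Assumption 3.1 hold with fixed $L\ge2$ and $d\ge4C^2$. Put*

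$$
r_*=\frac{N}{8(L-1)d^2}.
$$

*With probability tending to one as $N\to\infty$:*

*(a) $\mathcal L^\star$ is exactly recovered if $r\le(1-C/\sqrt d)\,r_*$;*

*(b) $\mathcal L^\star$ is not optimal if $r\ge(1+C/\sqrt d)\,r_*$.*

The proofs are in Appendices D and E.

**Remark 4.2.** The data determine the image well beyond $r_*$. Let $Z=\sum_lc_lX_l$ be the single band, with all $c_l\ne0$. If $r\le N/(Ld)$, then $PU$ and $QV$ almost surely have full column rank. Hence $Z(PZQ)^+=U(PU)^+$, similarly on the other side, and

$$
X_l=Z(PZQ)^+\,(PX_lQ)\,(PZQ)^+Z.
$$

Every factor on the right is observed. This is the mechanism behind Tucker recovery in [3] and block completion in [11]. For large $d$, Theorem 4.5 shows that the TNN stops at a rank about $8d(L-1)/L$ times smaller.

## 5 Examples

The examples below are consequences of the theorems, not simulations.

**The sign of one atom matters.** Let $RD=(1,1,1,-1)$. All $|c_l|$ are equal, so $\nu=1$ and Theorem 4.2(a) applies. Now negate the last column of $D$ and the last coefficient slice, which leaves the image unchanged. Then $RD=(1,1,1,1)$ and $c_1=c_2=c_3=0$. Each new Fourier slice combines all four old ones with nonzero coefficients, so Theorem 4.1(a) almost surely excludes recovery. A dictionary computed by an SVD, as in [1], has exactly this sign ambiguity.

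**Two rank-one slices.** Let $RD=(1,0)$, $U=[u_0,u_1]$ and $V=[v_0,v_1]$, with $U^\top PU=V^\top QV=I/d$. Then (7) says that the true tensor is optimal exactly when

$$
|u_0^\top u_1-v_0^\top v_1|\le1/d.
$$

**The size of the failure.** For $d=4$ the threshold is $\theta\approx0.866$. At $\nu_l\approx0.668$, equation (6) gives $s_l=1/2$. The slice then asymptotically keeps half of the detail unseen in one direction, and a quarter of the detail unseen in both.

## 6 Conclusion

For random tensors of low tubal rank, TNN fusion succeeds or fails according to whether the spectral margin is above or below $\sqrt{1-1/d}$. For a flat panchromatic band, optimality is equivalent to the intersection of two Loewner intervals, and this determines the critical rank to leading order.

The analysis assumes a known dictionary, correct registration and separable blur. It leaves open the boundary case $\nu=\theta$, the exact critical rank at small $d$, and the critical rank for general responses.

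## Appendix

### A. The Proof of Lemma 4.1

By convexity, $\mathcal L^\star$ is optimal exactly when $\mathbb K^\perp$ contains a tuple of subgradients $W_l\in\partial\|X_l\|_*$. By (1), such a tuple satisfies (4) with $\gamma\le1$.

Conversely, let $(\Lambda_l)$ satisfy the conditions. By Lemma 3.1, we may change each block $P\Lambda_lQ$ so that $\|\Lambda_l\|\le\gamma$. This preserves (4) and membership in $\mathbb K^\perp$. Fix $l$ and put

$$
E=U_l-\Lambda_lV_l,\qquad F=V_l-\Lambda_l^*U_l,\qquad K=I-U_l^*\Lambda_lV_l.
$$

Then $E=PE$, $F=QF$ and $U_l^*E=F^*V_l=K$.

If $K\xi=0$ or $K^*\xi=0$, then $\langle U_l\xi,\Lambda_lV_l\xi\rangle=\|\xi\|^2$. Equality in the Cauchy–Schwarz inequality gives $E\xi=0$ and $F\xi=0$. Hence $EK^+K=E$ and $KK^+F^*=F^*$. Define

$$
W_l=\Lambda_l+EK^+F^*.
$$

Then $(W_l)\in\mathbb K^\perp$, $W_lV_l=U_l$ and $U_l^*W_l=V_l^*$.

Let $V_l^*y=0$ and set $\xi=-K^+F^*y$. Then $W_ly+U_l\xi=\Lambda_l(y+V_l\xi)$, and the two terms on the left are orthogonal. Therefore

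$$
\|W_ly\|^2+\|\xi\|^2\le\gamma^2(\|y\|^2+\|\xi\|^2),
$$

so $\|W_l-U_lV_l^*\|\le\gamma$. Thus $W_l$ is a subgradient, which proves optimality.

Now impose the additional hypotheses. For $\Delta\in\mathbb K$, let $\Delta_l^\perp=(I-U_lU_l^*)\Delta_l(I-V_lV_l^*)$. By (1) and $\sum_l\langle W_l,\Delta_l\rangle=0$,

$$
\sum_l\big(\|X_l+\Delta_l\|_*-\|X_l\|_*\big)
\ge\sum_l\big(\operatorname{Re}\langle U_lV_l^*-W_l,\Delta_l\rangle+\|\Delta_l^\perp\|_*\big)
\ge(1-\gamma)\sum_l\|\Delta_l^\perp\|_*.
$$

It remains to show that the last sum is a norm on $\mathbb K$. If it vanishes, then $\Delta_l=A_lV_l^*+U_lB_l^*$ for some $A_l,B_l$.

Since $P\Delta_lQ=0$ and $QV_l$ has full column rank, $PA_l=PU_lS_l$ for some $S_l$. Replace $(A_l,B_l)$ by $(A_l-U_lS_l,\,B_l+V_lS_l^*)$. Then $PA_l=0$, and the full column rank of $PU_l$ gives $QB_l=0$.

Multiplying the MSI constraint by $Q$ on the right now gives $\sum_lc_l(i)A_l(QV_l)^*=0$ for each $i$. Since $QV$ has full column rank and $c_l\ne0$, every $A_l$ vanishes. Multiplying by $P$ on the left gives $B_l=0$ in the same way. ∎

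### B. The Proofs of Theorems 4.1, 4.2 and Proposition 4.1

By (3), every $(\Lambda_l)\in\mathbb K^\perp$ satisfies

$$
\sum_lx_lc_l=0\quad\Longrightarrow\quad\sum_l\bar x_lP^\perp\Lambda_l=0\quad\text{and}\quad\sum_l\bar x_l\Lambda_lQ^\perp=0.\tag{8}
$$

Also, if $\nu_l>0$, duality between $\ell_1$ and $\ell_\infty$ provides $\lambda_l\in\mathbb C^h$ with

$$
c_l^*\lambda_l=1,\qquad|c_j^*\lambda_l|\le1/\nu_l\quad(j\ne l).\tag{9}
$$

**Proof of Theorem 4.1.** (a) Take $(\Lambda_l)$ from Lemma 4.1. If $c_l=\sum_{j\ne l}x_jc_j$, then (4) and (8) give

$$
\|P^\perp U_l\|\le\|P^\perp\Lambda_l\|\le\sum_{j\ne l}|x_j|.
$$

The same argument bounds $\|Q^\perp V_l\|$.

(b) Put $\omega_{jl}=c_j^*\lambda_l$, so that $\omega_{jj}=1$ and $|\omega_{jl}|\le1/\bar\nu$. Let

$$
\widetilde U=PU(U^*PU)^{-1},\qquad\widetilde V=QV(V^*QV)^{-1},
$$

partitioned like $U$ and $V$. Both have norm at most $1/\sigma$, and $\widetilde U^*U=\widetilde V^*V=I$. Define

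$$
E_j=-P^\perp\sum_{l\ne j}\omega_{jl}U_lV_l^*V_j,\qquad
F_j=-Q^\perp\sum_{l\ne j}\overline{\omega_{jl}}\,V_lU_l^*U_j,
$$

$$
\Lambda_j=\sum_l\omega_{jl}\big(U_lV_l^*+E_l\widetilde V_l^*+\widetilde U_lF_l^*\big).
$$

This tuple has the form (3). It satisfies (4), because $P^\perp\widetilde U=0$ and $Q^\perp\widetilde V=0$, while $E_j$ and $F_j$ cancel the cross terms.

The blocks $V_l^*V_j$ with $l\ne j$ form part of a block column of $V^*V-I$. Hence $\|E_j\|\le\vartheta\mu/\bar\nu$, and $E=[E_0,\dots,E_{L-1}]$ has norm at most $\sqrt L\,\vartheta\mu/\bar\nu$. With $\Omega_j=\operatorname{diag}_l(\omega_{jl}I)$,

$$
\|P^\perp\Lambda_j\|=\|P^\perp U\Omega_jV^*+E\Omega_j\widetilde V^*\|
\le\frac{\vartheta}{\bar\nu}\Big(\sqrt{1+\mu}+\frac{\sqrt L\,\mu}{\bar\nu\sigma}\Big)<1.
$$

The same bound holds for $\|\Lambda_jQ^\perp\|$, so Lemma 4.1 applies. ∎

For the probabilistic results, we realize Assumption 3.1 as follows. Let $\Gamma\in\mathbb R^{N\times Lr}$ have independent $\mathcal N(0,1/N)$ entries. Let $\Phi$ be the Kronecker product of the unitary $L\times L$ Fourier matrix with $I_r$. Write $\operatorname{bd}$ for the block diagonal part with $r\times r$ blocks, and set

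$$
S=\Phi^*\Gamma^\top\Gamma\Phi-I,\qquad U=\Gamma\Phi\,(I+\operatorname{bd}S)^{-1/2}.\tag{10}
$$

Each $U_l$ is then the polar factor of a real or circular complex Gaussian matrix, with the required independence. Construct $S'$ and $V$ likewise from an independent copy $\Gamma'$.

**Lemma B.1.** *Let $\sqrt{Lr/N}\le\varepsilon\le1/8$. With probability at least $1-12e^{-\varepsilon^2N/2}$, the singular values of $U$, $PU$ and $P^\perp U$ are within $6\varepsilon$ of $1$, $d^{-1/2}$ and $\theta$, respectively. On the same event this holds for $V,Q$, and $\|S\|,\|S'\|\le5\varepsilon$.*

*Proof.* With probability at least $1-2e^{-t^2/2}$, a standard Gaussian $k\times q$ matrix $A$ satisfies $\big|\|Ax\|-\sqrt k\big|\le\sqrt q+t$ for all unit vectors $x$ [18].

Apply this with $t=\varepsilon\sqrt N$ to $\Gamma$, $P\Gamma$, $P^\perp\Gamma$ and their three counterparts. Their singular values are then within $2\varepsilon$ of the stated values. This bounds $S$, and places the singular values of the last factor in (10) between $(1+2\varepsilon)^{-1}$ and $(1-2\varepsilon)^{-1}$. The claim follows from $4\varepsilon/(1-2\varepsilon)\le6\varepsilon$. ∎

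**Proof of Theorem 4.2.** (a) Use Lemma B.1 with $\varepsilon=c_1\delta/\sqrt{Ld}$, for a small absolute constant $c_1$. The rank bound ensures $\varepsilon\ge\sqrt{Lr/N}$. We obtain $\vartheta\le\theta+6\varepsilon$ and $\mu\le17\varepsilon$, and may take $\sigma=1/(2\sqrt d)$. Since $\bar\nu\ge1/\sqrt2$, the left side of (5) is at most

$$
\theta+O(\sqrt{Ld}\,\varepsilon)<\theta+\delta=\bar\nu.
$$

(b) Choose $l$ with $\nu_l=\nu$. The first column $u$ of $U_l$ is a normalized Gaussian vector in $\mathbb R^N$ or $\mathbb C^N$. The Gaussian bound above with $q=1$ gives $\|P^\perp u\|>\theta-\delta=\nu$, except with probability at most $12e^{-c\delta^2N}$. Apply Theorem 4.1(a). ∎

**Proof of Proposition 4.1.** Fix $x\ne0$ with $\sum_lx_lc_l=0$. The Fourier slices of $\mathcal S$ are almost surely invertible. Their polar factors $O_l$ are Haar orthogonal or Haar unitary, and are independent apart from conjugation.

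If $\mathcal L^\star$ is optimal, (4) gives $P^\perp\Lambda_lB=P^\perp AO_l$. Let $y^\top$ be a nonzero row of $P^\perp A$. By (8),

$$
\sum_l\bar x_l\,y^\top O_le_1=0.
$$

As $r\ge2$, each variable $y^\top O_le_1$ has a density on $\mathbb R$ or $\mathbb C$. A pair $\{l,-l\}$ with $x_l\ne0$ contributes a nonzero real-linear function of this variable, independent of the other terms. So the equality has probability zero. ∎

### C. The Proof of Theorem 4.3

**Step 1: a $2\times2$ calculation.** Let $\tau=\sqrt{d-1}$. For $s\in[0,1]$ put

$$
t=s\tau,\qquad p=\tau+t,\qquad\beta=\frac{t\sqrt{4+p^2}}{2+pt}.
$$

Expanding gives $1-\beta^2=4(1+\tau t)/(2+\tau t+t^2)^2$, so (6) says that $\beta=\nu_l$. With $y=\sqrt{1+\tau t}$,

$$
(1-\beta^2)^{-1/2}=\tfrac12(y+y^{-1})+\frac{t^2}{2y}.
$$

This is strictly increasing in $t$. Hence $\beta$ increases from $0$ to $\theta$, and (6) has a unique root.

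Define $u=d^{-1/2}(1,\tau)^\top$, $w=d^{-1/2}(1,t)^\top$ and

$$
B=uu^\top-ww^\top=\frac{\tau-t}{d}\begin{pmatrix}0&1\\1&p\end{pmatrix},\qquad
O=\frac1{\sqrt{4+p^2}}\begin{pmatrix}-p&2\\2&p\end{pmatrix}.
$$

The matrix $O$ is orthogonal, and $\langle O,B\rangle=\|B\|_*$.

The second coordinates of $\beta Ow$ and $w$ agree. We may therefore choose $\kappa$ so that $A=\beta O+\kappa e_1e_1^\top$ satisfies $Aw=w$. The other eigenvalue of $A$ is $\beta(\tau-t)/\sqrt{4+p^2}\in[0,\beta]$. Since $B_{11}=0$,

$$
\langle A,uu^\top\rangle=\|w\|^2+\beta\|B\|_*.\tag{11}
$$

For each slice $k$, attach a subscript $k$ to these objects, choosing $s_k$ so that $\beta_k=\min\{\nu_k,\theta\}$. Note that $B_k=0$ when $\nu_k\ge\theta$.

**Step 2: orthogonalizing the slices.** Normalize $\sum_k\|X_k\|_*=1$ and work on the event of Lemma B.1. Let $U^\circ$ be $d^{-1/2}$ times the polar factor of $PU$ plus $\theta$ times the polar factor of $P^\perp U$. Define $V^\circ$ likewise, and put $X_k^\circ=U_k^\circ\Sigma_kV_k^{\circ*}$. Then

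$$
\|U-U^\circ\|,\ \|V-V^\circ\|\le12\varepsilon,\qquad\sum_k\|X_k-X_k^\circ\|_*\le24\varepsilon.
$$

If $\mathcal L$ solves (2), the tuple $Y_k=\widehat{\mathcal L}_k-X_k+X_k^\circ$ therefore minimizes the sum of nuclear norms over $X^\circ+\mathbb K$ to within $48\varepsilon$.

**Step 3: solving the orthogonalized problem.** The matrices $E_k=[\sqrt d\,PU_k^\circ,\ \theta^{-1}P^\perp U_k^\circ]$ are isometries with mutually orthogonal ranges. So are the corresponding matrices $F_k$ built from $V_k^\circ$ and $Q$. Moreover, $X_k^\circ=E_k(uu^\top\otimes\Sigma_k)F_k^*$.

Take $\lambda_k$ from (9), with $\lambda_k=0$ if $\nu_k=0$, and set $\omega_{jk}=\beta_kc_j^*\lambda_k$. Then $\omega_{kk}=\beta_k$ and $|\omega_{jk}|\le1$ for all $j$. The matrices

$$
W_j=E_j(A_j\otimes I)F_j^*+\sum_{k\ne j}\omega_{jk}E_k(O_k\otimes I)F_k^*
$$

are contractions and have the form (3).

For each $k$ with $\nu_k<\theta$, let $x^{(k)}$ attain $\nu_k$. Subtract $E_k(B_k\otimes\Sigma_k)F_k^*$ from slice $k$ of $X^\circ$, and add $x_j^{(k)}$ times this matrix to each other slice $j$. The result lies in $X^\circ+\mathbb K$. Its objective is at most

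$$
\sum_k\big(\|w_k\|^2+\beta_k\|B_k\|_*\big)\operatorname{tr}\Sigma_k=\sum_k\langle W_k,X_k^\circ\rangle=\sum_k\langle W_k,Y_k\rangle,
$$

by (11). Step 2 now gives

$$
\sum_k\big(\|Y_k\|_*-\operatorname{Re}\langle W_k,Y_k\rangle\big)\le48\varepsilon,\tag{12}
$$

and every summand is nonnegative.

**Step 4: locating a weak slice.** Let $\nu_l<\theta$. Expanding $c_l$ with the coefficients $x^{(l)}$ shows that $|\omega_{lk}|\le\nu_l$. Thus $W_l$ has $r$ singular values equal to one, and all others are at most $\theta$. Its leading singular subspaces are the ranges of $(P+s_lP^\perp)U_l^\circ$ and $(Q+s_lQ^\perp)V_l^\circ$. Let $\Pi,\Pi'$ be the projectors onto them.

For unit vectors $a,b$,

$$
1-\operatorname{Re}a^*W_lb\ge\tfrac12(1-\theta)\big(\|\Pi^\perp a\|^2+\|\Pi'^\perp b\|^2\big),
$$

$$
\|ab^*-\Pi ab^*\Pi'\|_*\le\|\Pi^\perp a\|+\|\Pi'^\perp b\|.
$$

Sum these over an SVD of $Y_l$. By (12), the bound $\|Y_l\|_*\le1+24\varepsilon$ and the Cauchy–Schwarz inequality,

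$$
\|Y_l-\Pi Y_l\Pi'\|_*=O_d(\sqrt\varepsilon).
$$

Every matrix $T=\Pi T\Pi'$ has the form $E_l(w_lw_l^\top\otimes K)F_l^*$, so $\|T\|_*\le\|K\|_*=d\|PTQ\|_*$. Apply this to

$$
T=\Pi Y_l\Pi'-(P+s_lP^\perp)X_l^\circ(Q+s_lQ^\perp).
$$

Here $PTQ=P(\Pi Y_l\Pi'-Y_l)Q$, so $\|T\|_*=O_d(\sqrt\varepsilon)$. Undoing Step 2 costs a further $O(\varepsilon)$. ∎

### D. The Proof of Theorem 4.4

After the phases are absorbed, $\mathbb K^\perp$ consists of the tuples $(\Lambda+PT_lQ)_l$. By Lemma 4.1, optimality is equivalent to the existence of a single matrix $\Lambda$ with

$$
P^\perp\Lambda V=P^\perp U,\qquad Q^\perp\Lambda^*U=Q^\perp V,\qquad\|P^\perp\Lambda\|,\ \|\Lambda Q^\perp\|\le1.\tag{13}
$$

**Sufficiency.** Let $G$ satisfy (7). Put $A=U^*PU$ and $A'=G-U^*P^\perp U$, so that $0\preceq A'\preceq A$. Define $\widetilde U=P^\perp U+PUA^+A'$. Then

$$
\widetilde U^*U=G,\qquad\widetilde U^*\widetilde U=U^*P^\perp U+A'A^+A'\preceq G.\tag{14}
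$$

Define $\widetilde V$ in the same way from $V$ and $Q$, and let $\Lambda=\widetilde UG^+\widetilde V^*$.

By (14), $\|\Lambda\|\le1$, and both $\widetilde U$ and $\widetilde V$ vanish on $\ker G$. Hence $\Lambda V=\widetilde U$ and $\Lambda^*U=\widetilde V$, which gives (13).

If (7) is strict, then $0\prec A'\prec A$. So $PU$ has full column rank and the inequality in (14) is strict. The same holds for $V$. Thus $\|\Lambda\|<1$, and Lemma 4.1 gives exact recovery.

**Necessity.** Let $\Lambda$ satisfy (13). Put $T=P^\perp\Lambda Q^\perp$, $U_\perp=P^\perp U$ and $V_\perp=Q^\perp V$. For $0<t<1$ let

$$
R_t=(I-t^2TT^*)^{-1},\qquad R_t'=(I-t^2T^*T)^{-1}.
$$

These satisfy $R_tT=TR_t'$, $R_t=I+t^2TR_t'T^*$ and $R_t'=I+t^2T^*R_tT$. Expanding with these identities shows that the following two expressions agree:

$$
\begin{aligned}
G_t&:=V_\perp^*V_\perp+(U_\perp-tTV_\perp)^*R_t(U_\perp-tTV_\perp)\\
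&\phantom{:}=U_\perp^*U_\perp+(V_\perp-tT^*U_\perp)^*R_t'(V_\perp-tT^*U_\perp).
\end{aligned}
$$

So $G_t$ satisfies both lower bounds in (7).

Put $B=P^\perp\Lambda Q$. By (13), $BB^*+TT^*\preceq I$, and hence $\|R_t^{1/2}B\|\le1$. Also,

$$
U_\perp-tTV_\perp=BQV+(1-t)TV_\perp,\qquad(1-t)\|R_t^{1/2}\|\le\sqrt{1-t}.
$$

As $t\uparrow1$, it follows that

$$
G_t\preceq V_\perp^*V_\perp+V^*QV+o(1)I=V^*V+o(1)I.
$$

Symmetrically, $G_t\preceq U^*U+o(1)I$. Any limit point of $G_t$ satisfies (7). ∎

### E. The Proof of Theorem 4.5

We use the strong asymptotic freeness theorem of [19], specialized to one matrix.

**Lemma E.1 ([19]).** *Let $Y_n$ be centered real symmetric matrices with jointly Gaussian entries and dimensions $k_n\to\infty$. Suppose that $\|\mathbb EY_n^2-I\|\to0$, and that the covariance matrix of the entries has norm $o((\log k_n)^{-3})$. Then $\|Y_n\|\to2$ in probability.*

Condition (7) and its strict version both pass to principal submatrices. Keeping the first $r'$ columns of each $U_l,V_l$ gives Assumption 3.1 with rank $r'$. It therefore suffices to treat $r/r_*\to x$, where $x=1\pm C/\sqrt d\in[1/2,3/2]$.

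We take $C\ge2$, so that $d\ge16$. Below, all $O(\cdot)$ terms are in spectral norm, have absolute constants independent of $C$, and hold with probability tending to one.

**Step 1: reduction to one norm.** Since $Lr/N\le d^{-2}$ for large $N$, Lemma B.1 applies with $\varepsilon=1/d$. All eigenvalues of $U^*PU$ and $V^*QV$ then lie in an interval $[m_-,m_+]$ with

$$
m_\pm=d^{-1}+O(d^{-3/2}).\tag{15}
$$

Put $\eta=\|U^*U-V^*V\|$. Condition (7) implies

$$
-V^*QV\preceq U^*U-V^*V\preceq U^*PU,
$$

and hence $\eta\le m_+$. Conversely, if $\eta<m_-$, then $G=\frac12(U^*U+V^*V-m_-I)$ satisfies (7) strictly.

**Step 2: a Gaussian approximation.** By (10) and $\|S\|=O(1/d)$,

$$
U^*U=I+S-\operatorname{bd}S+O(d^{-2}),
$$

and similarly for $V$. The matrices $\Gamma_\pm=(\Gamma\pm\Gamma')/\sqrt2$ are independent copies of $\Gamma$, and

$$
\Gamma^\top\Gamma-\Gamma'^\top\Gamma'=\Gamma_+^\top\Gamma_-+\Gamma_-^\top\Gamma_+.
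$$

Conditioning on $\Gamma_+$ shows that $\Xi=(\Gamma_+^\top\Gamma_+)^{-1/2}\Gamma_+^\top\Gamma_-$ has independent $\mathcal N(0,1/N)$ entries. The Gaussian bound used in Lemma B.1 gives $\|\Xi\|=O(1/d)$ and $(\Gamma_+^\top\Gamma_+)^{1/2}=I+O(1/d)$. So the last display equals $Y+O(d^{-2})$, where $Y=\Xi+\Xi^\top$.

Let $J$ cyclically shift the $L$ blocks of coordinates. The matrix $\Phi$ diagonalizes $J$, with a different eigenvalue on each block. Hence $\operatorname{bd}$ corresponds to averaging over conjugation by powers of $J$. Therefore

$$
\eta=\|Y^\circ\|+O(d^{-2}),\qquad Y^\circ=\sum_{k=0}^{L-1}a_kJ^kYJ^{-k},\qquad a_k=\mathbf 1_{k=0}-\frac1L.
$$

**Step 3: the norm of $Y^\circ$.** For a deterministic matrix $A$,

$$
\mathbb E[YAY]=\frac2N\big((\operatorname{tr}A)I+A^\top\big).
$$

We have $\operatorname{tr}J^k=0$ for $k\not\equiv0\pmod L$, $\sum_ka_k^2=1-1/L$ and $\sum_k|a_k|\le2$. Consequently,

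$$
\mathbb E(Y^\circ)^2=\frac{2(L-1)r}{N}\,I+O(1/N).
$$

The map $Y\mapsto Y^\circ$ is an orthogonal projection, so the covariance of the entries of $Y^\circ$ has norm at most $4/N$. Lemma E.1 applies to $Y^\circ/\sqrt{2(L-1)r/N}$ and gives

$$
\|Y^\circ\|=\sqrt{\frac{8(L-1)r}{N}}+o(1)=\frac{\sqrt x}{d}+o(1)
$$

in probability.

Thus $d\eta=\sqrt x+O(1/d)+o(1)$, while (15) gives $dm_\pm=1+O(d^{-1/2})$. For a sufficiently large absolute $C$, we obtain $\eta<m_-$ when $x=1-C/\sqrt d$, and $\eta>m_+$ when $x=1+C/\sqrt d$. Step 1 and Theorem 4.4 give (a) and (b). ∎
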